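\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\name}{\mathit{name}}
\newcommand{\side}{\mathit{side}}
\newcommand{\val}{\mathit{val}}
\newcommand{\ph}{\mathit{ph}}
\newcommand{\pcase}[1]{\smallskip\noindent$\circ$ {\bf #1}:}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1}:}

\title{The Price of Purity: Search versus Store in Constraint Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Apt and Vermeulen's reading of first-order logic, a backtracking program runs on top of a constraint store. We determine which finite-domain constraint problems these two levels can solve efficiently together. We consider \emph{pure} programs over a field of characteristic zero: constraints are posted one by one, nothing is retracted, and a goal may wait for information but cannot test for its absence. Programs may be infinite. They may use Gaussian elimination, unification, delayed equations of bounded degree, and arbitrary formulas as ground tests.

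For every finite constraint language without bounded width, a pure program that solves all instances on $N$ variables with $B$ branches and states of size $S\ge N$ satisfies $\log(2B)\cdot\log S=\Omega(N)$. For three-variable linear equations modulo a prime this is tight along the whole curve. So pure programs achieve polynomial time exactly for the languages of bounded width, and need time $2^{\Omega(\sqrt N)}$ for all others.
\end{abstract}

\section{Introduction}

Linear equations modulo a prime can be solved in polynomial time. It is less clear how to solve them in a constraint programming language whose solver works over the reals. Such a language has no difficulty with the formula
\begin{equation}\label{f1}
x\cdot z=2\ \wedge\ z<1\ \wedge\ x+y=3\ \wedge\ x-y=1 .
\end{equation}
The last two conjuncts give $x=2$, the first then becomes linear, and the test $z<1$ fails. The formula
\begin{equation}\label{f2}
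\mathit{even}(x+y)\ \wedge\ \mathit{even}(y+z)\ \wedge\ \mathit{odd}(x+z)
\end{equation}
is inconsistent as well, but its conjuncts wait forever for values.

Apt and Vermeulen \cite{AV02}, continuing \cite{AB99,Apt00}, asked which first-order formulas can be evaluated in a straightforward way. They separated the execution of a formula from the management of its constraint store, and proved the combination sound for a range of store managements. Soundness leaves open how much the combination can achieve.

A single example like (\ref{f2}) does not settle this, because the programmer can reformulate it. The relations \emph{even} and \emph{odd} could be defined by recursive procedures that declare local variables, post redundant constraints, wake each other up and branch in a clever order. We ask for which finite-domain constraints \emph{some} such reformulation is efficient.

We answer this question for pure programs over a field of characteristic zero, as defined in Section \ref{sec:model}. Each level of the computation has its own resource. The search is measured by the number $B$ of branches. The store is measured by the total size $S$ of what is created along one branch, where we assume that $S$ is at least the number $N$ of variables of the instance. We show the following.
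\begin{itemize}
\item If a finite constraint language does not have bounded width, that is, if local consistency does not solve it, then every pure program for it satisfies $\log(2B)\cdot\log S=\Omega(N)$.
\item For three-variable linear equations modulo a prime, every point of this trade-off is attained, up to constant factors in the exponents. The optimal time is $2^{\Theta(\sqrt N)}$.
\item Pure programs achieve polynomial time exactly for the languages of bounded width.
\end{itemize}
No complexity assumption is used. The bound holds for infinite programs and for the best selection rule on each instance. It does not cover active linear inequalities, or the subsidiary evaluation of arbitrary non-ground negations.

Purity is essential. Let each possible equation have a flag that is bound when the equation is posted. A program that may test whether a variable is still unbound, as with Prolog's \texttt{var}, can collect the posted equations and solve them in polynomial time. So this one test reduces the time from $2^{\Theta(\sqrt N)}$ to a polynomial.

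Section \ref{sec:model} defines the programs and Section \ref{sec:main} states the results. Sections \ref{sec:formulas} and \ref{sec:specific} express formulas and store managements in these terms. Earlier work is discussed in Section \ref{sec:related}, and the appendix contains the proofs.

\section{Towards the lower bound}\label{sec:model}

We first describe the store, then the programs and their executions, and finally the problems to be solved.

\paragraph{{\bf Preliminaries}}
Fix a field $\F$ of characteristic zero, for example the reals. Logarithms have base 2, and $[n]=\{1,\ldots,n\}$. A \emph{form} is a polynomial over $\F$ of degree at most one. We represent a system of linear equations by the linear space of forms that it equates to zero. The system is inconsistent iff this space contains $1$.

A \emph{propagator} with $k\ge0$ premises on a finite set of variables is a linear space $R$ of tuples $(\ell_1,\ldots,\ell_k;\ell)$ of forms in these variables. A space $I$ of forms \emph{respects} $R$ if
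\[
(\ell_1,\ldots,\ell_k;\ell)\in R\ \mbox{ and }\ \ell_1,\ldots,\ell_k\in I\quad\mbox{imply}\quad \ell\in I .
\]
The size of $R$ is $k+1$ plus the number of its variables. A linear equation $\ell=0$ is the propagator without premises spanned by $\ell$. We write {\bf true} for $0=0$ and {\bf false} for $1=0$.

\paragraph{{\bf Pure programs}}
A \emph{pure program} is a set of \emph{goals}, possibly infinite. Each goal is defined to be one of the following:
\begin{itemize}
\item a propagator;
\item a conjunction $\phi_0\wedge\phi_1$ or a disjunction $\phi_0\vee\phi_1$ of goals;
\item a \emph{suspension} $\wait(u,(\phi_c)_{c\in\F})$, where $u$ is a variable and the $\phi_c$ are goals.
\end{itemize}
Different goals may have the same definition. Goals other than propagators have size 1. In addition, a program may assign to any pair of goals $\phi,\psi$ a goal $\phi*\psi$, their \emph{interaction}. It models a solver rule that combines two constraints. None of these data needs to be computable.

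\paragraph{{\bf Executions}}
A \emph{state} $H$ is a finite set of goals, and its size is the sum of their sizes. Its \emph{store} $I(H)$ is the least linear space of forms that respects all propagators in $H$. The state is \emph{failed} if $1\in I(H)$. There are four kinds of steps.

\begin{center}
\begin{tabular}{|ll|}
\hline
&\\[-2mm]
\ conjunction:\ \ & if $\phi_0\wedge\phi_1\in H$, add a conjunct\\[1mm]
\ interaction: & if $\phi,\psi\in H$ and $\phi*\psi$ is defined, add $\phi*\psi$\\[1mm]
\ waking: & if $\wait(u,(\phi_c)_c)\in H$ and $u-c\in I(H)$, add $\phi_c$\\[1mm]
\ splitting: & if $\phi_0\vee\phi_1\in H$, branch to $H\cup\{\phi_0\}$ and $H\cup\{\phi_1\}$\ \ \\[2mm]
\hline
\end{tabular}
\end{center}

A \emph{refutation} of $H$ is a finite tree of such steps with root $H$ and failed leaves. A state is \emph{stable} if it is not failed, is closed under the first three kinds of steps, and contains a disjunct of each of its disjunctions. So a stable state is an answer, possibly with goals that are still waiting.

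Suppose that $H$ is contained in a stable state. By following the disjuncts of that state we see that $H$ has no refutation, and that some branch from $H$ reaches a stable state that is no larger.

\paragraph{{\bf Constraint languages}}
A \emph{finite constraint language} $\Gamma$ is a finite set of relations on a finite domain. An \emph{instance} on $N$ variables is a set of atoms over $\Gamma$ in $N$ fixed variables. The language has \emph{bounded width} if its unsatisfiable instances are recognized by a Datalog program \cite{FV98}. The standard example without bounded width is $\LIN_p$, which consists of the linear equations in three variables modulo a prime $p$.

\begin{definition}
Let a pure program be given, with a start goal $\phi_{\rm start}$ and a goal $\phi_A$ for each atom $A$. The \emph{initial state} of an instance consists of $\phi_{\rm start}$ and the goals of its atoms. The program \emph{solves $\Gamma$ on $N$ variables with size $S$ and $B$ branches} if the initial state of
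\begin{enumerate}
\item every satisfiable instance is contained in a stable state of size at most $S$;
\item every unsatisfiable instance has a refutation with at most $B$ leaves, all of whose states have size at most $S$.
\end{enumerate}
\end{definition}

The program may depend on $N$, and its variables need not be related to those of the instance. The \emph{time} spent on an instance is the total size of the states in its refutation, or on its branch to a stable state. Thus time $T$ gives $S,B\le T$. Conversely, once idle steps are omitted, the time is at most $BS^2$.

\section{The trade-off}\label{sec:main}

We can now state the main result.

\begin{theorem}[Trade-off]\label{t:main}
Let $\Gamma$ be a finite constraint language without bounded width. There is $c>0$ such that for all large $N$, if a pure program over a field of characteristic zero solves $\Gamma$ on $N$ variables with size $S\ge N$ and $B$ branches, then
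\[
\log(2B)\cdot\log S\ \ge\ cN .
\]
\end{theorem}

For instance, states of polynomial size force $2^{\Omega(N/\log N)}$ branches. The product cannot be replaced by a sum: search and store do reinforce each other.

\begin{theorem}[Optimality]\label{t:opt}
Fix a prime $p$. For every integer $b$ with $\log N\le b\le N$, some pure program solves $\LIN_p$ on $N$ variables with $\log S=O(b)$ and $\log(2B)=O(N/b)$.
\end{theorem}

\begin{theorem}[Dichotomy]\label{t:dich}
Over a field of characteristic zero, a finite constraint language is solved by pure programs in polynomial time if it has bounded width, and requires time $2^{\Omega(\sqrt N)}$ otherwise. For $\LIN_p$ the optimal time is $2^{\Theta(\sqrt N)}$.
\end{theorem}

The proof of Theorem \ref{t:main} rests on two lemmas. To state them we need a family of hard instances and a calculus of functions.

\paragraph{{\bf The hard instances}}
Fix a prime $p$. There is $\eta>0$ such that for every large even $v$ some cubic graph on $v$ vertices has at least $\eta|U|$ edges leaving each vertex set $U$ with $|U|\le v/2$ \cite{Bol88}. Orient the edges of such a graph. Give each edge $p-1$ variables, and call their sum the flow along the edge. Let $z_1,\ldots,z_n$ be all these variables. Choose charges $\gamma_u\in\Zp$ for the vertices, with sum 1. The system $E$ states, for each vertex $u$, that the outflow minus the inflow is $\gamma_u$ modulo $p$. Its equations add up to $0=1$.

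Now take $m$ copies $y_{i,1},\ldots,y_{i,m}$ of each $z_i$. For $x\in X=[m]^n$ let $E^x$ be the system $E$ with each $z_i$ replaced by $y_{i,x_i}$. Put ${\cal E}=\bigcup_xE^x$. For a point $y$ of the cube $\Omega=\{0,1\}^{[n]\times[m]}$ let $E_y$ consist of the equations in ${\cal E}$ that $y$ satisfies. Every $E^x$ is unsolvable and every $E_y$ is solvable. For fixed $p$ and $m$ we have $|{\cal E}|=O(n)$.

\paragraph{{\bf Vocabularies}}
For linear spaces $U,W$ of functions, $UW$ denotes the span of the pointwise products. A \emph{vocabulary of size $s$} consists of a space $Q$ of functions $\Omega\to\F$, with $1\in Q$ and $\dim Q\le s$, and of at most $s$ \emph{registers}. A register is a pair $(g,\bar u)$, where $g\in Q$ takes values in $\{0,1\}$ and $\bar u$ is a tuple of at most $s$ functions $\Omega\to\F$. For $x\in X$ let $V^x$ be the least subspace $V$ of $Q$ that satisfies the following conditions.

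\begin{description}
\item[(1) Input:] if $e\in E^x$ and $f\in Q$ vanishes at all points satisfying $e$, then $f\in V$.
\item[(2) Product:] $Q\cap QV\subseteq V$.
\item[(3) Register:] if $(g,\bar u)$ is a register, $\bar c$ is a tuple of scalars and $g\cdot(u_i-c_i)\in V$ for all $i$, then $V$ contains every $f\in Q$ that vanishes wherever $g=0$ or $\bar u=\bar c$.
\end{description}

One can read $f\in V^x$ as ``the equations $E^x$ yield $f=0$''. The vocabulary is \emph{complete} if $1\in V^x$ for all $x\in X$.

\begin{lemma}[Simulation]\label{l:sim}
Consider a pure program with a start goal and a goal $\phi_e$ for each $e\in{\cal E}$, and let $S\ge nm$. Suppose that the initial state of each $E_y$ lies in a stable state of size at most $S$, and that the initial state of each $E^x$ has a refutation with at most $B$ leaves and states of size at most $S$. Then there is a complete vocabulary of size $S^{O(\log 2B)}$.
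\end{lemma}

\begin{lemma}[Incompleteness]\label{l:inc}
For every prime $p$ there is a constant $m$ such that, for all large $n$, no vocabulary of size $2^n$ is complete.
\end{lemma}

The first lemma turns a program of unlimited size into a finite object. It does so by describing the stable states, rather than the program, by functions of $y$. The second lemma is proved by a dimension count. Before turning to the proofs we show what pure programs can express.

\section{Modeling the formulas of Apt and Vermeulen}\label{sec:formulas}

In \cite{AV02} conjunction is sequential composition, disjunction is choice, and an existential quantifier declares a local variable. To obtain a pure program from such a formula, rename its bound variables apart and omit the existential quantifiers. The subformulas then become goals. Evaluation from left to right is one way to order the steps. Recursive procedures, as in constraint logic programming \cite{JM94}, are handled by unfolding them into an infinite formula. Local variables stay in the store when their block is left, and they still count towards $S$.

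Negated subformulas are treated as passive constraints, in the ways described in the next section. In particular, we can use the translation $(C\wedge\phi)\vee(\neg C\wedge\psi)$ of a conditional that is proposed in \cite{AV02}.

We do not model the semantics of \cite{AV02} in full. Its clauses for negation and quantification refer to the consistency of a state in the underlying interpretation, and its last two store managements call an unspecified decision procedure. Taken literally, either device decides satisfiability in one step, so no lower bound can hold in their presence. We also leave out the effective variant of the negation clause, in which a non-ground negated formula is evaluated in a subsidiary computation.

\section{Store managements as goals}\label{sec:specific}

We now express the concrete store managements of \cite{AV02}. In each case the size of a state grows at most polynomially, so the lower bounds carry over. The constructions can be combined.

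\paragraph{{\bf Formulas as ground tests}}
Let $\psi(u_1,\ldots,u_k)$ be any formula, over any expansion of $\F$ by functions and relations. We nest $k$ suspensions that wait for the values of $u_1,\ldots,u_k$, and end in {\bf true} or {\bf false} according to the truth of $\psi$. This covers $z<1$ in (\ref{f1}), as well as negated and quantified formulas. If we end in a linear equation instead, we obtain the evaluation of an arbitrary function on ground arguments.

\paragraph{{\bf Disequations and guards}}
The propagator spanned by $(\ell_1,\ldots,\ell_k;1)$ fails as soon as the store entails $\ell_1=\cdots=\ell_k=0$. For $k=1$ it is the disequation $\ell_1\ne0$. A guarded goal $\bar\ell=0\Rightarrow\phi$ is the conjunction of the propagator spanned by $(\bar\ell;w)$, for a new variable $w$, and a suspension that waits for $w$ and releases $\phi$.

\paragraph{{\bf Non-linear equations as passive constraints}}
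Let $f(\bar u)=0$ have degree at most $d$, where $d$ is fixed. We use one premise $\ell_\mu$ for each monomial $\mu$ in $\bar u$ of degree less than $d$. The propagator consists of the tuples $((\ell_\mu)_\mu;\ell)$ for which $\ell-\sum_\mu\mu\,\ell_\mu$ is a scalar multiple of $f$. Reduction modulo linear equations never increases degrees. So on a consistent store this propagator adds the reduced form of $f$ exactly when Gaussian elimination has made it linear. Longer products are broken up by local variables.

\paragraph{{\bf Unification}}
Term equations are flattened into equations $u=u'$, which are linear, and equations $u=f(\bar v)$. Each of the latter is the conjunction of goals $u\succ v_i$, which record proper subterms and are defined as $u\ne v_i$. The interaction of $u=f(\bar v)$ and $u'=f'(\bar v')$ is $u\ne u'$ if $f\ne f'$. Otherwise it is
\[
(u=u'\Rightarrow\bar v=\bar v')\ \wedge\ (\bar v=\bar v'\Rightarrow u=u').
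\]
The interaction of $u\succ v$ and $v'\succ w$ is $v=v'\Rightarrow u\succ w$. These are the usual closure rules for unification with the occurs check. To delay $\phi$ until $u$ is bound to a non-variable term, we use a goal whose interaction with each $u'=f(\bar v)$ is $u=u'\Rightarrow\phi$.

\section{Rationale and Related Work}\label{sec:related}

The closest result in constraint programming is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09}. They showed that decompositions of a constraint for unit propagation correspond to monotone circuits. Feder and Vardi \cite{FV98} had connected such circuits with bounded width. Exponential bounds for linear equations are known for monotone circuits and for real span programs \cite{GGKS20,GKRS19,CGRSS25}. Algebraic models related to our propagators were introduced by Pudl\'ak and Sgall \cite{PS98}, and circuits of linear programs were recently studied in \cite{She26}.

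All these models are fixed finite networks. A pure program creates its constraints and chooses its branches in response to the instance, and we bound only what a single execution uses. It need not unfold into a small circuit: $k$ nested suspensions evaluate any Boolean function of $k$ ground inputs.

Proof complexity does allow the refutation to depend on the instance. Atserias and Ochremiak \cite{AO19} and Gr\"adel et al.\ \cite{GGPP19} proved dichotomies at bounded width for several proof systems. These results concern local encodings of the instance, whereas our auxiliary variables and goals are arbitrary. We know of no earlier bound that permits both kinds of freedom, and of no counterpart of the tight trade-off. The cost of purity was studied for Lisp by Pippenger \cite{Pip97}, who found a logarithmic factor for on-line symbolic computations.

Our proofs borrow several ideas. Making copies of variables and peeling thin fibres go back to Raz and McKenzie \cite{RM99}. The dimension count extends the rank method of Razborov \cite{Raz90}, in the form used by Pitassi and Robere \cite{PR18}. Discarding a few instances in each round follows \cite{GGKS20}. Lemma \ref{l:design} is the dual form of a degree bound of Buss et al.\ \cite{BGIP01}, and we include its proof for completeness. The choice of an extremal subspace is in the spirit of Petridis \cite{Pet12}, and the count in Lemma \ref{l:reg} is modeled on sunflower arguments \cite{ALWZ21}. Paying only for the smaller subtree of a split comes from \cite{BW01}. Searching through the partial sums of a linear certificate was used in \cite{FGIPRTW21}.

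The assumption on the field cannot be dropped, since in characteristic $p$ the store solves $\LIN_p$ by itself. We leave open the classification in that case. We also do not know whether Theorem \ref{t:main} survives the addition of active linear inequalities.

\section*{Appendix: the proofs}

We prove the Simulation Lemma, then four auxiliary lemmas and the Incompleteness Lemma, and finally the three theorems.

\proofof{Simulation Lemma \ref{l:sim}}
Fix a stable state $H_y$ for each $E_y$ and a refutation for each $E^x$. Finitely many goals occur in them. Give these goals distinct non-zero codes $\#\phi\in\F$.

The goals of $H_y$ and the variables of its propagators and suspensions are at most $2S$ objects. A random map into $4S^2$ \emph{slots} is injective on them with probability at least $1/2$. Hence there are $nm+1$ maps $h$, defined on all goals and variables, and a partition of $\Omega$ into sets $\Omega_h$, such that $h$ is injective on the objects of $H_y$ for $y\in\Omega_h$. We place these objects in the slots accordingly.

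Since $H_y$ is not failed, the solutions of $I(H_y)$ in the variables of $H_y$ form a non-empty affine space. Let $\alpha_0,\ldots,\alpha_S$ span it affinely. A form in these variables lies in $I(H_y)$ iff it vanishes at all $\alpha_j$. We define the following \emph{basic functions} of $y$, for each slot $\sigma$. Values that are not specified are 0.
\begin{itemize}
\item $\name_\sigma$ is the code of the goal in slot $\sigma$.
\item $\val_{\sigma,j}$ is the value at $\alpha_j$ of the variable in slot $\sigma$.
\item If the slot holds $\phi_0\vee\phi_1$, then $\side_{\sigma,1}$ is an index $i\in\{0,1\}$ with $\phi_i\in H_y$. We always put $\side_{\sigma,0}=1-\side_{\sigma,1}$.
\item If the slot holds a propagator $R$, then the $\beta_{\sigma,j,i,j'}$ are scalars such that
\[
\ell(\alpha_j)=\sum_{i,j'}\beta_{\sigma,j,i,j'}\,\ell_i(\alpha_{j'})\quad\mbox{for all }(\ell_1,\ldots,\ell_k;\ell)\in R .
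\]
They exist because $I(H_y)$ respects $R$: the linear functional on the left vanishes whenever all the functionals $\ell_i(\alpha_{j'})$ do.
\end{itemize}
The constant 1 and the indicators of the sets $\Omega_h$ are basic as well.

Let $Q$ be spanned by the products of at most $\log B+3$ basic functions. A \emph{condition of depth $d\le\log B$} is a product of the indicator of some $\Omega_h$ and $d$ functions $\side_{\sigma,i}$. The registers are
\[
(g,(\name_\sigma,\name_{\sigma'}))\quad\mbox{and}\quad(g,(\name_\sigma,\val_{\sigma',0},\ldots,\val_{\sigma',S})),
\]
for all conditions $g$ and slots $\sigma,\sigma'$, equal or not. This vocabulary has size $S^{O(\log 2B)}$.

Fix $x$ and $h$, write $V=V^x$, and consider only conditions built on $\Omega_h$. For a goal $\phi$ put $\langle\phi\rangle=\name_{h(\phi)}-\#\phi$. On $\Omega_h$ this function vanishes exactly where $\phi\in H_y$. For a form $\ell$ let $\ell^{(j)}$ result from replacing each variable $u$ by $\val_{h(u),j}$. We say that $g$ \emph{supports} a state $H$ if $g\langle\phi\rangle\in V$ for all $\phi\in H$. Suppose that it does.

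\pcase{the store}
We claim that $g\ell^{(j)}\in V$ for all $j$ whenever $\ell\in I(H)$. The forms with this property make up a linear space, so it suffices to show that this space respects each propagator $R\in H$. Take a tuple in $R$ whose premises have the property. The function
\[
g\ell^{(j)}-\sum_{i,j'}\beta_{h(R),j,i,j'}\cdot g\ell_i^{(j')}
\]
lies in $Q$ and vanishes wherever $g=0$ or $\langle R\rangle=0$. By (3) it lies in $V$. By (2), so does $g\ell^{(j)}$.

\pcase{conjunction and interaction}
Let $\chi$ be added because of $\phi,\psi\in H$, where $\phi=\psi$ for a conjunction. As every $H_y$ is stable, $g\langle\chi\rangle$ vanishes wherever $g=0$ or $\langle\phi\rangle=\langle\psi\rangle=0$. By (3), $g$ supports $H\cup\{\chi\}$.

\pcase{waking}
Let $\psi=\wait(u,(\phi_c)_c)\in H$ and $u-c\in I(H)$. By the claim about the store, $g\cdot(\val_{h(u),j}-c)\in V$ for all $j$. Suppose that $y\in\Omega_h$, that $\psi\in H_y$, and that $\val_{h(u),j}(y)=c$ for all $j$. Then $u-c\in I(H_y)$, and so $\phi_c\in H_y$. By (3), $g$ supports $H\cup\{\phi_c\}$.

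\pcase{splitting}
We now prove the following by induction on subtrees of the refutation: if $g$ has depth $d$ and supports the root $H$ of a subtree with at most $B/2^d$ leaves, then $g\in V$. At a leaf this is the claim about the store for $\ell=1$. The steps that do not split preserve support.

So let $H$ split on $\psi=\phi_0\vee\phi_1$. Then $d+1\le\log B$, so $g_i=g\cdot\side_{h(\psi),i}$ is a condition for $i=0,1$. It supports $H$ by (2), and hence $H\cup\{\phi_i\}$ by (3). One subtree, say that of $\phi_1$, has at most half of the leaves. The induction hypothesis gives $g_1\in V$. Therefore
\[
g\langle\phi_0\rangle=g_0\langle\phi_0\rangle+g_1\langle\phi_0\rangle\in V .
\]
So $g$ itself supports $H\cup\{\phi_0\}$, and the induction hypothesis gives $g\in V$.

\pcase{the initial state}
Let $g$ be the indicator of $\Omega_h$. Then $g\langle\phi_{\rm start}\rangle=0$. For $e\in E^x$ the function $g\langle\phi_e\rangle$ vanishes at all points satisfying $e$, so it lies in $V$ by (1). Thus $g$ supports the root, and $g\in V$. Summing over $h$ gives $1\in V$.\hfill$\Box$

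\medskip
Let $F_d$ be the space of functions on $\{0,1\}^n$ given by multilinear polynomials over $\F$ of degree at most $d$. For $e\in E$ let $C_e$ be the indicator of the points of $\{0,1\}^n$ that violate $e$.

\begin{lemma}[Design]\label{l:design}
There is $\varepsilon\in(0,1)$, depending only on $p$, such that for large $n$ some subspace $P\subseteq F_n$ contains a polynomial of degree $n$ and satisfies
\[
z_iP\subseteq P+F_{(1-\varepsilon)n}\quad(i\in[n]),\qquad C_eP\subseteq F_{(1-\varepsilon)n}\quad(e\in E).
\]
\end{lemma}

\noindent{\bf Proof}:
Let $D=\lfloor\eta v/7\rfloor$, and adjoin to $\F$ a primitive $p$-th root of unity $\omega$. For vectors $a,f$ over $\Zp$ indexed by the edges, put $\chi_a(f)=\omega^{a\cdot f}$, and let $|a|$ be the number of non-zero entries of $a$. The $\chi_a$ form a basis of the functions of the flow $f$. For a vector $t$ indexed by the vertices, the \emph{coboundary} $\delta t$ assigns to each edge the value of $t$ at its tail minus the value at its head.

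Suppose that $|\delta t|\le2D$. If all level sets of $t$ had at most $v/2$ vertices, expansion would give $|\delta t|\ge\eta v/2$. So one level set is larger, and by expansion its complement has at most $2D/\eta<v/3$ vertices. Subtract a constant from $t$ to make it zero on that level set. The result is determined by $\delta t$, because the graph is connected. For this normalized $t$ put $\ph(\delta t)=\omega^{t\cdot\gamma}$. Any three normalized vectors have a common zero. Hence $\ph(a+a')=\ph(a)\ph(a')$ for coboundaries with $|a|,|a'|,|a+a'|\le2D$.

Let $I_0$ be spanned by the binomials $\chi_a-\ph(a-a')\chi_{a'}$, where $|a|,|a'|\le D$ and $a-a'$ is a coboundary. Group the vectors with $|a|\le D$ into classes modulo coboundaries. By multiplicativity, $\sum_{|a|\le D}c_a\chi_a$ lies in $I_0$ iff in each class $\sum_ac_a\ph(a-a_0)=0$, where $a_0$ is any member of the class. In particular $1\notin I_0$. Also, a member of $I_0$ that uses only vectors with $|a|<D$ is a combination of binomials that do so. It therefore stays in $I_0$ when multiplied by a function of one edge. Finally, if $|a|\le D-3$, then $\chi_a$ times the indicator of a violation at the vertex $u$ equals
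\[
\frac1p\sum_{j\in\Zp}\bigl(\chi_a-\omega^{-j\gamma_u}\chi_{a+j\delta1_u}\bigr)\ \in\ I_0 .
\]

Map a flow $f$ to $z(f)\in\{0,1\}^n$ by setting to 1, on an edge with flow $j\in\{0,\ldots,p-1\}$, its first $j$ variables. Let $I$ consist of the $g\in F_D$ for which $f\mapsto g(z(f))$ lies in $I_0$. With $k=3(p-1)$ we obtain
\[
1\notin I,\qquad z_i(I\cap F_{D-1})\subseteq I,\qquad C_eF_{D-k}\subseteq I .
\]

The pairing $(g,g')\mapsto\sum_z(-1)^{n-|z|}g(z)g'(z)$ on $F_n$ is non-degenerate. It gives the coefficient of $z_1\cdots z_n$ in the multilinear form of $gg'$. Comparing dimensions, we get $F_d^\perp=F_{n-d-1}$. Put $P=I^\perp$. Since $1\notin I$, some member of $P$ has degree $n$. Moreover,
\[
z_iP\subseteq(I\cap F_{D-1})^\perp=P+F_{n-D},\qquad C_eP\subseteq F_{D-k}^\perp=F_{n-D+k-1}.
\]
As $D=\Omega(n)$, the lemma follows.\hfill$\Box$

\medskip
The next lemma removes a few points from the cube, after which no subspace loses much dimension under a random restriction.

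\begin{lemma}[Restriction]\label{l:res}
Let $G$ be a space of functions on $\Omega$ and let $\Delta>0$. There is $Y\subseteq\Omega$, omitting at most a fraction $2^{-\Delta}\dim G$ of the points, with the following property. Let $W$ be a subspace of $G|_Y$, let $w\in\Omega$, and let $q=1-2^{-1/\rho}$ for an integer $\rho\ge1$. Let $Z$ contain each coordinate independently with probability $q$, and put $Y_Z=\{y\in Y: y=w\mbox{ on }Z\}$. Then
\[
\Ex\dim W|_{Y_Z}\ \ge\ (1-q)^\Delta\dim W .
\]
\end{lemma}

\noindent{\bf Proof}:
Start with $Y=\Omega$. Suppose that the inequality fails for some $w$ and $\rho$, and take a violating $W$ of least dimension. Put $\zeta=(1-q)^\Delta$, and let $K_Z$ be the kernel of the restriction of $W$ to $Y_Z$. Then $\Ex\dim K_Z>(1-\zeta)\dim W$. By minimality, $\Ex\dim(K\cap K_Z)\le(1-\zeta)\dim K$ for each proper subspace $K$ of $W$. Subtracting, we find
\[
\Ex\dim\bigl(W/(K+K_Z)\bigr)\le\zeta\dim(W/K),
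\]
which trivially holds for $K=W$ too. So for independent copies $Z_1,\ldots,Z_\rho$ the expected codimension of $\sum_iK_{Z_i}$ in $W$ is at most $\zeta^\rho\dim W=2^{-\Delta}\dim W$.

The union of the $Z_i$ is a uniformly random set. Hence the point $y$ that agrees with $w$ exactly on this union is uniform in $\Omega$. If $y\in Y$ and $\sum_iK_{Z_i}=W$, then all of $W$ vanishes at $y$. So the points of $Y$ where some member of $W$ is non-zero form at most a fraction $2^{-\Delta}\dim W$ of $\Omega$. Remove them from $Y$. This lowers $\dim G|_Y$ by at least $\dim W\ge1$. Repeating the step proves the lemma.\hfill$\Box$

\medskip
For a coordinate $\nu$ and $b\in\{0,1\}$, let $W_{\nu,b}$ consist of the members of $W$ that vanish wherever $y_\nu=b$. Take $w$ constantly $b$. The two sides of the inequality agree at $q=0$, and the inequality holds for a sequence of values $q\to0$. Comparing derivatives at $0$ gives
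\begin{equation}\label{slope}
\sum_\nu\dim W_{\nu,b}\ \le\ \Delta\dim W .\tag{$*$}
\end{equation}

For the next three proofs fix a vocabulary of size $s=2^n$, with $n$ large, and take $\varepsilon$ and $P$ from Lemma \ref{l:design}. For $\pi\in F_n$ put $\pi^x(y)=\pi(y_{1,x_1},\ldots,y_{n,x_n})$, and let $P^x=\{\pi^x:\pi\in P\}$. Let $M_d$ be the span of all $\pi^x$ with $\pi\in F_d$ and $x\in X$, so that $\dim M_d\le2^nm^d$. Put
\[
G=QM_n,\qquad L=QM_{(1-\varepsilon)n},\qquad r=4^nm^{(1-\varepsilon)n},
\]
\[
\lambda=\lceil\log m\rceil+4,\qquad\Delta=\lambda n,\qquad\kappa=\lceil3/\varepsilon\rceil,\qquad\theta=m^{-\varepsilon n/(2\kappa)} .
\]
Then $\dim L\le r$ and $m^{\varepsilon n/2}r\le4^n\theta m^n$. Let $Y$ be given by Lemma \ref{l:res}. Since $\dim G\le(4m)^n$, it omits at most a fraction $4^{-n}$ of $\Omega$. From now on, all products of spaces are restricted to $Y$ before their dimension is taken. The constants hidden in $\lambda^{O(n)}$ are absolute. We identify $x\in X$ with the set of coordinates $\{(i,x_i):i\in[n]\}$.

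\begin{lemma}[Pruning]\label{l:prune}
Let $X'\subseteq X$. For $x\in X'$ let $U_x$ be a subspace of $G$ with $y_\nu U_x\subseteq U_x+L$ for all $\nu\in x$. By removing at most $(11\lambda)^n\dim\sum_xU_x$ elements from $X'$ we can achieve $\dim\sum_xU_x\le r$.
\end{lemma}

\noindent{\bf Proof}:
Let $U=\sum_xU_x$ and $U_\nu=\sum_{x\ni\nu}U_x$, and suppose that $\dim U>r$. Then $W=U+L$ has dimension at most $2\dim U$. For $f\in U_\nu$ both $y_\nu f$ and $(1-y_\nu)f$ lie in $W$, so $U_\nu\subseteq W_{\nu,0}+W_{\nu,1}$. By \eqref{slope}, $\sum_\nu\dim U_\nu\le4\Delta\dim U$.

Among the non-zero quotients $\bar U=U/K$ choose one that minimizes the ratio $\tau=\sum_\nu\dim\bar U_\nu/\dim\bar U$, where bars denote images. Then $\tau\le4\Delta$. For a subspace $A$ of $\bar U$, minimality gives $\sum_\nu\dim((\bar U_\nu+A)/A)\ge\tau\dim(\bar U/A)$. Equivalently, $\sum_\nu\dim(A\cap\bar U_\nu)\le\tau\dim A$. Applying this $n$ times, we get
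\[
\sum_{\nu_1,\ldots,\nu_n}\dim(\bar U_{\nu_1}\cap\cdots\cap\bar U_{\nu_n})\ \le\ \tau^n\dim\bar U .
\]
Each $x$ with $U_x\not\subseteq K$ accounts for $n!$ non-zero terms, one for each ordering of $x$. So there are at most $(\tau^n/n!)\dim\bar U\le(11\lambda)^n\dim\bar U$ such $x$. Removing them lowers $\dim U$ by at least $\dim\bar U$. We repeat this until $\dim U\le r$.\hfill$\Box$

\medskip
Condition (3) needs a separate argument, since the tuple $\bar c$ may be different for every $x$.

\begin{lemma}[Register]\label{l:reg}
Let $(g,\bar u)$ be a register, and let $Q_{\bar c}$ consist of the $f\in Q$ that vanish wherever $g=0$ or $\bar u=\bar c$. Let $A$ be a space of functions on $Y$ with $\dim A\le r$. Suppose that each $x\in X'$ has a tuple $\bar c(x)$ with $g\cdot(u_i-c_i(x))P^x\subseteq A$ for all $i$. Then
\[
\dim\sum_{x\in X'}Q_{\bar c(x)}P^x\ \le\ \lambda^{O(n)}\theta m^n .
\]
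\end{lemma}

\noindent{\bf Proof}:
Partition $[n]$ into $\kappa$ parts of size at most $\varepsilon n/2$. For a part $J$, a \emph{$J$-fibre} consists of the elements of $X$ with given values outside $J$. Divide $X'$ into classes according to $\bar c(x)$, and treat each class as follows. As long as some $J$-fibre contains at least one but fewer than $\theta m^{|J|}$ unlabelled members of the class, give these members the label $J$. Each fibre is used at most once per class.

\pcase{unlabelled elements}
Suppose that a class keeps an unlabelled member. Varying the parts one after another, we find at least $\prod_J\theta m^{|J|}=\theta^\kappa m^n$ members. So there are at most $\theta^{-\kappa}=m^{\varepsilon n/2}$ such classes.

For such a class, with tuple $\bar c$, let $k_i$ equal $1/(u_i-c_i)$ at the points where $i$ is the first index with $u_i\ne c_i$, and 0 elsewhere. Every $f\in Q_{\bar c}$ equals $\sum_ik_if\cdot g\cdot(u_i-c_i)$. Hence $Q_{\bar c}P^x\subseteq\sum_ik_iQA$ for all $x$ in the class. Together these classes contribute dimension at most $m^{\varepsilon n/2}s^2r\le16^n\theta m^n$.

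\pcase{elements with label $J$}
Let $X_J$ be the set of these elements, and write $x_J=\{(i,x_i):i\in J\}$. Fix $z\in\{0,1\}^J$. Let $\iota_x$ be the indicator of the event that $y_{i,x_i}=z_i$ for all $i\in J$. There are at most $m^{|J|}$ different functions $\iota_x$. Put
\[
W=\sum_{x\in X_J}g\,\iota_xP^x\ \subseteq\ G .
\]
We apply Lemma \ref{l:res} with $\rho=\lambda$ and with a point $w$ such that $w_{i,a}=z_i$ for all $i\in J$ and $a\in[m]$. Then $q\ge1/(2\lambda)$ and $(1-q)^\Delta=2^{-n}$.

Call $x\in X_J$ \emph{good} for $Z$ if its $J$-fibre contains some $x'\in X_J$ from another class with $x'_J\subseteq Z\cup x_J$. In that case choose $i$ with $c_i(x)\ne c_i(x')$, and let $\pi\in P$. At the points of $Y_Z$ with $\iota_x=1$ we have $\pi^x=\pi^{x'}$, and therefore
\[
(c_i(x')-c_i(x))\,g\,\pi^x=g\cdot(u_i-c_i(x))\,\pi^x-g\cdot(u_i-c_i(x'))\,\pi^{x'} .
\]
The right-hand side lies in $A$. So on $Y_Z$ the space $g\,\iota_xP^x$ is contained in $\iota_xA$. The good elements thus contribute at most $m^{|J|}r$ to $\dim W|_{Y_Z}$. Every other element, which we call \emph{bad}, contributes at most $\dim P\le2^n$.

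Whether $x$ is bad does not depend on $Z\cap x_J$. Hence
\[
\Pr[x\mbox{ is bad}]=q^{-|J|}\Pr[x\mbox{ is bad and }x_J\subseteq Z].
\]
Within one fibre, the bad elements with $x_J\subseteq Z$ all belong to a single class, so there are fewer than $\theta m^{|J|}$ of them. Summing over the $m^{n-|J|}$ fibres, we see that the expected number of bad elements is at most $(2\lambda)^n\theta m^n$. Lemma \ref{l:res} now gives
\[
\dim W\le2^n\bigl(m^{\varepsilon n/2}r+2^n(2\lambda)^n\theta m^n\bigr)\le\lambda^{O(n)}\theta m^n .
\]
Every $f\in Q_{\bar c}$ satisfies $f=fg$, and the functions $\iota_x$ for the different $z$ sum to 1. So for labelled $x$ the space $Q_{\bar c(x)}P^x$ lies in the sum of the spaces $QW$ over all $J$ and $z$. This multiplies the bound by at most $\kappa2^ns$.\hfill$\Box$

\proofof{Incompleteness Lemma \ref{l:inc}}
Let $V_0^x$ be spanned by the functions given by (1). Let $V_{t+1}^x$ be spanned by $Q\cap QV_t^x$ and the functions that (3) yields from $V_t^x$. These subspaces of $Q$ increase with $t$, so $V_s^x=V^x$. We construct sets $X=X_0\supseteq X_1\supseteq\cdots\supseteq X_s$ such that
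\[
A_t=\sum_{x\in X_t}V_t^xP^x\quad\mbox{has dimension at most }r .
\]
A function $f$ given by (1) satisfies $f=fC_e^x$ for some $e\in E$. So $A_0\subseteq L$ by Lemma \ref{l:design}.

Given $X_t$, put $U_x=V_{t+1}^xP^x$ for $x\in X_t$. The part of $\sum_xU_x$ that comes from $Q\cap QV_t^x$ lies in $QA_t$, which has dimension at most $sr$. Next consider a register $(g,\bar u)$. If (3) applies to $V_t^x$ with two different tuples, then $g\in V_t^x$, and all the conclusions already lie in $Q\cap QV_t^x$. To the elements $x$ with exactly one tuple we apply Lemma \ref{l:reg}, with $A=A_t$. There are at most $s$ registers, so $\dim\sum_xU_x\le\lambda^{O(n)}\theta m^n$.

Since $V_{t+1}^x\subseteq Q$, Lemma \ref{l:design} gives $y_\nu U_x\subseteq U_x+L$ for $\nu\in x$. Lemma \ref{l:prune} therefore yields $X_{t+1}$ after the removal of at most $\lambda^{O(n)}\theta m^n$ elements. As $s=2^n$, a bound of the same form holds for all rounds together.

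Suppose that the vocabulary is complete, and take $\pi\in P$ of degree $n$. Then $\pi^x\in A_s$ for all $x\in X_s$. The polynomials $\pi^x$ have different monomials of degree $n$, so they are linearly independent. They remain so on $Y$, because a non-zero multilinear polynomial of degree at most $n$ is non-zero on at least a fraction $2^{-n}$ of the cube. Hence $|X_s|\le r$. Adding the removed elements, we obtain $m^n\le\lambda^{O(n)}\theta m^n$, that is,
\[
m^{\varepsilon/(2\kappa)}\le(\log m+5)^{O(1)} .
\]
This is false for a sufficiently large constant $m$.\hfill$\Box$

\proofof{Trade-off Theorem \ref{t:main}}
By the bounded width theorem of Barto and Kozik \cite{BK14}, in the form presented in \cite{BKW17}, the language $\Gamma$ pp-constructs $\LIN_p$ for some prime $p$. We use the following consequence. Each variable modulo $p$ can be replaced by a tuple of variables of fixed length, and each linear equation by a set of atoms over $\Gamma\cup\{=\}$, so that a system is solvable iff the union of its sets of atoms is satisfiable. The set for an equation may have auxiliary variables of its own, and its size is bounded in terms of the length of the equation.

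Take $m$ from Lemma \ref{l:inc} and apply this replacement to ${\cal E}$. It uses $O(n)$ variables. Given $N$, we can thus choose $n=\Theta(N)$ such that $nm\le N$ and at most $N$ variables are used.

We extend the given program to deal with equality. For each atom $A$ over $\Gamma$ add a goal $[A]$, defined as $\phi_A\wedge\phi_A$. For each equality add a goal $[u=u']$, defined as {\bf true}. Let $[A]*[u=u']$ be the conjunction of the goals $[A']$, where $A'$ results from $A$ by replacing one occurrence of $u$ by $u'$ or of $u'$ by $u$. For $e\in{\cal E}$ let $\phi_e$ be the conjunction of the new goals of its atoms.

Start from a subset of ${\cal E}$ and carry out all steps on the new goals. This produces $N^{O(1)}$ new goals and the initial state of an instance over $\Gamma$ that is closed under the replacement of equated variables. The instance is satisfiable iff the subset is solvable, since in a solution we may give each variable the value of a fixed representative of its equality class. The new goals disturb neither its refutations nor its stable states.

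So Lemma \ref{l:sim} applies with size $S+N^{O(1)}=S^{O(1)}$ and $B$ leaves. By Lemma \ref{l:inc}, $S^{O(\log 2B)}>2^n$, and the theorem follows.\hfill$\Box$

\proofof{Optimality Theorem \ref{t:opt}}
Divide the variables into $2^t\le4N/b$ blocks of at most $b$ variables. Call an equation modulo $p$ \emph{local} if its variables lie in at most three blocks. For each local equation $e$ we use a goal $[e]$. It is {\bf false} if $e$ is $0=c$ with $c\ne0$, and {\bf true} otherwise. We put $[e]*[e']=[e+e']$ whenever the sum is local. An input equation $e$ has the goal $[e]$. The start goal is the conjunction of the disjunctions $\bigvee_{c\in\Zp}[f=c]$, where $f$ ranges over the homogeneous linear expressions in a single block. The whole program has size $N^{O(1)}p^{3b}=2^{O(b)}$.

If the instance has a solution, we choose the disjuncts that are true in it and reach a stable state.

Otherwise some linear combination of the input equations is $0=1$. Arrange the blocks as the leaves of a complete binary tree. For a triple of nodes of depth $i$, let its \emph{partial sum} be the part of this combination formed by the equations whose three variables lie below the three nodes, respectively. For $i<t$ it is the sum of the partial sums of eight triples of depth $i+1$.

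The refutation maintains a triple whose partial sum is false in every solution of the disjuncts chosen so far. It starts at depth 0. At depth $i<t$ it considers the eight triples below, splits the left-hand side of each partial sum into its parts in single blocks, and branches on the values of these parts. This takes at most $24\cdot2^{t-i-1}$ branchings with $p$ outcomes each. If the chosen equations are now inconsistent, then so are those in some block, and interactions produce {\bf false}. Otherwise they determine the truth values of the eight partial sums. One of these is false, and we continue with its triple.

At depth $t$, the input equations and the chosen equations within three blocks are inconsistent, so interactions again produce {\bf false}. The number of leaves is at most $p^{24\cdot2^t}=2^{O(N/b)}$.\hfill$\Box$

\proofof{Dichotomy Theorem \ref{t:dich}}
Let $\Gamma$ have bounded width, and instantiate its Datalog program over the $N$ variables. This gives $N^{O(1)}$ rules. For each ground atom $A$ take a variable $u_A$, except that $u_A$ is the constant 1 for the atom that signals unsatisfiability. An input atom $A$ has the goal $u_A=0$. The start goal is the conjunction of the propagators spanned by $(u_{A_1},\ldots,u_{A_k};u_A)$, one for each rule $A\leftarrow A_1,\ldots,A_k$. The resulting store is spanned by the $u_A$ for the derivable atoms $A$. So it contains 1 exactly for the unsatisfiable instances, and the time is polynomial.

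If $\Gamma$ does not have bounded width and is solved in time $T$, then Theorem \ref{t:main} with $B=T$ and $S=\max(T,N)$ gives $T=2^{\Omega(\sqrt N)}$. For $\LIN_p$, Theorem \ref{t:opt} with $b=\lceil\sqrt N\rceil$ gives the matching upper bound.\hfill$\Box$

\end{document}
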